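\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\ep}{\epsilon}
\newcommand{\ta}{\theta}
\newcommand{\DD}{\mathscr{D}^n_{\ep,\de}}

\title{A Short Proof of the Differentially Private\\
Neyman--Pearson Lemma for Binomial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awan and Slavkovi\'c proved that, under $(\ep,\de)$-Differential Privacy (DP), a shifted Truncated-Uniform-Laplace (Tulap) distribution function is a uniformly most powerful (UMP) one-sided test for a binomial proportion. We give a short, self-contained proof that treats all $\ep>0$ and $\de\geq 0$ at once. We compare a private test with the Tulap formula \emph{before} it is clipped to $[0,1]$. One integral shows that the unclipped function meets a linear privacy constraint with equality at every step. Subtracting the same constraint for the competing test cancels $\de$ and shows that the two functions cross at most once, and the classical likelihood ratio inequality finishes the proof. The characterizations by nonlinear recurrences, which make up most of the original argument, are not needed. The same comparison also gives the uniformly most powerful unbiased (UMPU) two-sided test.
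\end{abstract}

\noindent{\bf Keywords}: Hypothesis Test, Tulap Distribution, Monotone Likelihood Ratio, Single Crossing, Unbiased Test

\tableofcontents

\section{Introduction}\label{s:Intro}

Differential Privacy (DP), due to \citet{Dwork2006}, limits how much one person's record can influence a published result. For a hypothesis test, it limits how fast the probability of rejection may change with the data. This rules out the sharp thresholds of classical testing theory, and one would like to know what takes their place.

For binary records the answer is known exactly. \citet{Awan2018,Awan2019} showed that a \emph{uniformly most powerful} (UMP) private test for a one-sided hypothesis rejects with probability $F(x-m)$, where $x$ is the sample sum, $m$ is a constant, and $F$ is the distribution function of their \emph{Truncated-Uniform-Laplace} (Tulap) law. This private Neyman--Pearson lemma is the main theorem of \citet{Awan2019}, stated there as Theorems 2.10 and 2.12 and Corollary 2.13. The optimality of their one-sided $p$-values, confidence intervals and confidence distributions rests on it. The purpose of this paper is to prove it more simply.

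\medskip
\noindent{\bfseries\large Related work}\quad
The proof of \citet{Awan2019} begins with the test that grows as fast as privacy permits, which is defined by a nonlinear recurrence. Most of the effort goes into identifying the solutions of this recurrence with Tulap distribution functions, first for $\de=0$ and then for $\de\geq0$. An induction then shows that this test crosses any competitor at most once, and a likelihood ratio inequality concludes. \citet{Awan2023} extend the theorem to $f$-DP using canonical noise distributions. Theirs is the most conceptual treatment that we know: a test is private exactly when its quantile transform has sensitivity at most one (their Corollary 4.3). To recover the Tulap theorem one must also know that the Tulap law is canonical. They deduce this (Corollary 3.10) from their general construction together with the recurrence lemma of Awan and Slavkovi\'c. Beyond binary data, \citet{Chen2026} obtain asymptotically efficient private tests.

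Similar recurrences describe optimal mechanisms on graphs of databases in \citet{DOliveira2021} and \citet{Gu2023}, and the latter solve theirs by shifting probabilities by $\de/(e^\ep-1)$. It is folklore that mixing a finite-valued output with uniform noise turns approximate DP into pure DP \citep[Lemma 3.2]{Huang2022}. For a binary output, \citet[Corollary 25]{Chaturvedi2026} flip the answer with probability $\de/(e^\ep-1+2\de)$, which equals the constant $q/2$ below. The same affine change of variables underlies our Lemma \ref{lem:Tight}. The untruncated Tulap density is a staircase density of \citet{Geng2016}, and a smoothed form of the geometric noise of \citet{Ghosh2009}.

\medskip
\noindent{\bfseries\large Our contributions}\quad
We keep the last step of the earlier proof, in which a single crossing is combined with a monotone likelihood ratio. That step is classical \citep{Karlin1956}, and its use under DP is due to Awan and Slavkovi\'c. We replace the work that leads up to it. The Tulap distribution function is obtained by clipping a certain function $G$ to $[0,1]$, and we compare competing tests with $G$ itself, although $G$ is not a test when $\de>0$. Because $G$ makes a linear privacy constraint tight at \emph{every} step, the single crossing follows by subtraction. There is no recurrence to characterize, no quantile function, and no separate argument for $\de=0$.

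Sections \ref{s:Background} and \ref{s:Setup} set up the problem. Section \ref{s:UMP} contains the entire proof of the main theorem, which is Theorem \ref{thm:UMP} together with its mirror image, Corollary \ref{cor:Left}. Section \ref{s:UMPU} applies the same lemmas to the two-sided theorem of \citet[Section 2.7]{Awan2019}. Section \ref{s:Discussion} compares the proofs, and Section \ref{s:Appendix} proves a calibration lemma that only the two-sided test needs. No result from the privacy literature is assumed.

\section{Hypothesis testing}

\subsection{Background and notation}\label{s:Background}

A \emph{test} is a function $\phi$ from the sample space to $[0,1]$, whose value is the probability of rejecting the null hypothesis. For $H_0:\ta\in\Theta_0$ versus $H_1:\ta\in\Theta_1$, it has \emph{level} $\al$ if $\EE_\ta\phi\leq\al$ on $\Theta_0$. It is \emph{UMP-$\al$ among} a class $\Phi$ if it is a level $\al$ member of $\Phi$ and its power $\EE_\ta\phi$, at each $\ta\in\Theta_1$, is at least that of every level $\al$ member of $\Phi$. A test has only two possible outputs, so the definition of privacy takes the following form.

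\begin{defn}[DP test: \citealp{Dwork2006,Awan2018}]
A test $\phi$ satisfies \emph{$(\ep,\de)$-DP} if, for every ordered pair of databases $x,x'$ that differ in one record,
\begin{equation}\label{eq:DP}
\phi(x)\leq e^\ep\phi(x')+\de
\qquad\text{and}\qquad
1-\phi(x)\leq e^\ep\big(1-\phi(x')\big)+\de .
\end{equation}
\end{defn}

Throughout, $n\geq1$, $\ep>0$ and $\de\geq0$ are fixed. We put $b=e^{-\ep}$ and $q=\frac{2\de b}{1-b+2\de b}$, so that $0\leq q<1$ and
\begin{equation}\label{eq:q}
(e^\ep-1)\,q/2=(1-q)\,\de .
\end{equation}

\subsection{Problem setup and reduction to the sample sum}\label{s:Setup}

The records are $n$ independent $\mathrm{Bern}(\ta)$ variables, with sum $X\sim\mathrm{Binom}(n,\ta)$. The private tests that depend only on $X$ form the class
\[
\DD=\big\{\phi:\{0,\ldots,n\}\to[0,1]\ \big|\ \text{\eqref{eq:DP} holds whenever } |x-x'|=1\big\}.
\]
This class is convex, contains the constant tests, and is preserved by the reflection $x\mapsto n-x$.

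\begin{remark}
As observed in \citet[Theorem 2.4]{Awan2019}, optimality among $\DD$ implies optimality among all private tests on $\{0,1\}^n$. Indeed, replace such a test by its average over the databases with sum $x$, which does not change its power. Switching a uniformly chosen zero to a one turns a uniform database with sum $x$ into a uniform database with sum $x+1$. Averaging \eqref{eq:DP} over this random pair, in both orders, shows that the new test lies in $\DD$.
\end{remark}

\subsection{Simple and one-sided DP-UMP tests}\label{s:UMP}

We first recall the Tulap distribution, giving a name to the unclipped function in its definition. Let $[t]$ denote an integer nearest to $t$.

\begin{defn}[Tulap: \citealp{Awan2018}]\label{def:Tulap}
The distribution function of $\mathrm{Tulap}(0,b,0)$ is
\[
F_0(t)=\frac{b^{-[t]}}{1+b}\Big(b+\big(t-[t]+\tfrac12\big)(1-b)\Big)\qquad\text{for }t\leq0,
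\]
and $F_0(t)=1-F_0(-t)$ for $t>0$. The distribution function of $\mathrm{Tulap}(0,b,q)$ is
\[
F=\min\{1,\max\{0,G\}\},\qquad\text{where}\qquad G=\frac{F_0-q/2}{1-q}.
\]
\end{defn}

The linear piece with $[t]=j$ runs from $b^{1-j}/(1+b)$ at $t=j-\frac12$ to $b^{-j}/(1+b)$ at $t=j+\frac12$, and $F_0(0)=\frac12$. The pieces therefore join up, and $F_0$ has density
\[
f(s)=\tfrac{1-b}{1+b}\,b^{|[s]|}.
\]
Thus $F$ and $G$ are continuous and nondecreasing, with $F(-t)=1-F(t)$ and $G(-t)=1-G(t)$. Clipping is monotone and fixes each $u\in[0,1]$, so for such $u$,
\begin{equation}\label{eq:Clip}
G(t)\geq u\ \Rightarrow\ F(t)\geq u
\qquad\text{and}\qquad
G(t)\leq u\ \Rightarrow\ F(t)\leq u .
\end{equation}

The first lemma says that $G$ obeys the privacy constraints, and that at every $t$ one of them is tight.

\begin{lem}\label{lem:Tight}
For all $t\in\RR$,
\begin{align}
G(t+1)&\leq e^\ep G(t)+\de, &&\text{with equality if } t\leq-\tfrac12,\label{eq:Left}\\
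1-G(t)&\leq e^\ep\big(1-G(t+1)\big)+\de, &&\text{with equality if } t\geq-\tfrac12.\label{eq:Right}
\end{align}
\end{lem}

\begin{proof}
By \eqref{eq:q},
\[
(1-q)\big(e^\ep G(t)+\de-G(t+1)\big)=e^\ep F_0(t)-F_0(t+1)=\int_{-\infty}^t\big(e^\ep f(s)-f(s+1)\big)\,ds .
\]
Away from the half-integers, $f(s+1)/f(s)$ equals $e^\ep$ for $s<-\frac12$ and $e^{-\ep}$ for $s>-\frac12$. This gives \eqref{eq:Left}, and \eqref{eq:Right} is \eqref{eq:Left} at the point $-t-1$.
\end{proof}

The inequalities give privacy, and the equalities give the single crossing.

\begin{lem}\label{lem:Cross}\leavevmode
\begin{enumerate}[1)]
\item If $T:\{0,\ldots,n\}\to\RR$ satisfies $|T(x+1)-T(x)|\leq1$ for all $x<n$, then $F\circ T\in\DD$.
\item Let $\phi\in\DD$ and $m\in\RR$, and put $D(x)=G(x-m)-\phi(x)$. If $D(y)\geq0$, then $D(x)\geq0$ for all $x\geq y$.
\end{enumerate}
\end{lem}

\begin{proof}
1) Let $|s-t|\leq1$. We claim that $F(s)\leq e^\ep F(t)+\de$. This is clear if $F(t)=1$. Otherwise $F(t)\geq G(t)$, so by \eqref{eq:Left} the nonnegative number $e^\ep F(t)+\de$ is at least $G(t+1)\geq G(s)$, and hence at least $F(s)$. The claim for $(s,t)$ and for $(-s,-t)$ gives the two halves of \eqref{eq:DP}.

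2) For $x<n$, privacy gives
\[
\phi(x+1)\leq e^\ep\phi(x)+\de\qquad\text{and}\qquad 1-\phi(x)\leq e^\ep\big(1-\phi(x+1)\big)+\de .
\]
By Lemma \ref{lem:Tight} at $t=x-m$, one of these becomes an equality when $\phi$ is replaced by $G(\cdot-m)$. Subtract the inequality from that equality. The constants cancel, leaving
\[
D(x+1)\geq e^{\ep}D(x)\qquad\text{or}\qquad D(x+1)\geq e^{-\ep}D(x),
\]
respectively. Either way, $D(x)\geq0$ implies $D(x+1)\geq0$.
\end{proof}

We can now prove the main theorem.

\begin{thm}[\citealp{Awan2018,Awan2019}]\label{thm:UMP}
Let $\al\in(0,1)$ and $\ta_0\in[0,1]$. There exists $m\in\RR$ such that $\phi^*(x)=F(x-m)$ satisfies $\EE_{\ta_0}\phi^*=\al$. For any such $m$, the test $\phi^*$ is UMP-$\al$ among $\DD$ for
\begin{enumerate}[1)]
\item $H_0:\ta=\ta_0$ versus $H_1:\ta=\ta_1$, whenever $\ta_0<\ta_1\leq1$, and
\item $H_0:\ta\leq\ta_0$ versus $H_1:\ta>\ta_0$.
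\end{enumerate}
\end{thm}

\begin{proof}
As $m$ runs over $\RR$, the mean $\EE_{\ta_0}F(X-m)$ moves continuously from $1$ to $0$, so $m$ exists. By part 1) of Lemma \ref{lem:Cross}, $\phi^*\in\DD$. Since $\phi^*$ is nondecreasing and $X$ is stochastically increasing in $\ta$, it has level $\al$ for both null hypotheses.

Let $\phi\in\DD$ satisfy $\EE_{\ta_0}\phi\leq\al$, let $\ta_1>\ta_0$, and put $d=\phi^*-\phi$. It remains to show that $\EE_{\ta_1}d\geq0$. Let $D$ be as in Lemma \ref{lem:Cross}, and let $y$ be the first point with $D(y)\geq0$, or $y=n$ if there is none. By part 2) of that lemma and \eqref{eq:Clip},
\[
d(x)\leq0\ \text{ for } x<y,\qquad d(x)\geq0\ \text{ for } x>y .
\]
If $\ta_0>0$, the likelihood ratio $L(x)=P_{\ta_1}(X=x)/P_{\ta_0}(X=x)$ is finite and nondecreasing. Hence $d(x)L(x)\geq d(x)L(y)$ for every $x$, and
\[
\EE_{\ta_1}d=\EE_{\ta_0}(d\,L)\geq L(y)\,\EE_{\ta_0}d\geq0 .
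\]
If $\ta_0=0$, then $F(-m)=\al\in(0,1)$, so $G(-m)=\al\geq\phi(0)$. Thus $D(0)\geq0$, and the same lemma and \eqref{eq:Clip} give $d\geq0$ everywhere.
\end{proof}

\begin{cor}\label{cor:Left}
Let $\al\in(0,1)$ and $\ta_0\in[0,1]$. There exists $m\in\RR$ such that $\psi^*(x)=1-F(x-m)$ satisfies $\EE_{\ta_0}\psi^*=\al$, and any such $\psi^*$ is UMP-$\al$ among $\DD$ for $H_0:\ta\geq\ta_0$ versus $H_1:\ta<\ta_0$.
\end{cor}

\begin{proof}
We have $\psi^*(x)=F\big((n-x)-(n-m)\big)$. Apply Theorem \ref{thm:UMP} to $n-X\sim\mathrm{Binom}(n,1-\ta)$.
\end{proof}

\begin{remark}\label{rem:Why}
For $0<\de<1$, part 2) of Lemma \ref{lem:Cross} is false with $F$ in place of $G$. Take $n=1$, $\phi(0)=0$ and $\phi(1)=\de$, and choose $m$ so large that $F(1-m)=0$. Then $F(x-m)-\phi(x)$ is zero at $x=0$ and negative at $x=1$. The reason is that no constraint is tight where $F$ is flat. This is why a recurrence for $F$ needs a starting index and separate branches for the values $0$ and $1$, while $G$ needs neither.
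\end{remark}

\subsection{DP-UMP unbiased two-sided tests}\label{s:UMPU}

For $H_0:\ta=\ta_0$ versus $H_1:\ta\neq\ta_0$, a test $\phi$ is \emph{unbiased} if $\EE_\ta\phi\geq\EE_{\ta_0}\phi$ for all $\ta$. Here we use Lemma \ref{lem:Cross} once on each side of a center $k$. As in the non-private theory \citep[Section 4.2]{Lehmann2005}, the constant $L(y)$ is replaced by a secant line of $L$.

\begin{thm}[{\citealp[Section 2.7]{Awan2019}}]\label{thm:UMPU}
Let $\al,\ta_0\in(0,1)$. There exist $k,m\in\RR$ such that $\phi^*(x)=F(|x-k|-m)$ satisfies
\begin{equation}\label{eq:Moments}
\EE_{\ta_0}\phi^*(X)=\al\qquad\text{and}\qquad\EE_{\ta_0}\big[(X-n\ta_0)\phi^*(X)\big]=0 .
\end{equation}
Any such $\phi^*$ is UMP-$\al$ among the unbiased tests in $\DD$ for $H_0:\ta=\ta_0$ versus $H_1:\ta\neq\ta_0$.
\end{thm}

\begin{proof}
Lemma \ref{lem:Calibrate} provides $k$ and $m$, and $\phi^*\in\DD$ by part 1) of Lemma \ref{lem:Cross}. Let $\phi\in\DD$ be unbiased with level $\al$. Mixing $\phi$ with the constant test $1$ keeps it private and unbiased and does not lower its power, so we may assume that $\EE_{\ta_0}\phi=\al$. The power of $\phi$ has derivative $\EE_\ta[(X-n\ta)\phi]/(\ta(1-\ta))$, which vanishes at the minimum $\ta_0$. Thus $\phi$ also satisfies \eqref{eq:Moments}, and $d=\phi^*-\phi$ has $\EE_{\ta_0}(d\,\ell)=0$ for every affine function $\ell$.

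Let $I=\{x\mid G(|x-k|-m)<\phi(x)\}$, and let $x\in\{0,\ldots,n\}\setminus I$. If $x\geq k$, then part 2) of Lemma \ref{lem:Cross}, with shift $k+m$, shows that $I$ has no point to the right of $x$. If $x\leq k$, the same statement for $\phi(n-\cdot)$, with shift $n-k+m$, shows that $I$ has no point to the left of $x$. So $I$ has no gaps, and $I=\{0,\ldots,n\}\cap(u,v)$ for some reals $u<v$. By \eqref{eq:Clip}, $d\leq0$ on $I$ and $d\geq0$ off $I$.

For $\ta_1\in(0,1)$, the likelihood ratio has the form $L(x)=Cr^x$ with $C,r>0$, and is convex on $\RR$. Let $\ell$ be the affine function that agrees with $L$ at $u$ and $v$. Then $L\leq\ell$ on $(u,v)$ and $L\geq\ell$ elsewhere, so
\[
\EE_{\ta_1}d=\EE_{\ta_0}\big[d\,(L-\ell)\big]\geq0 .
\]
By continuity this extends to $\ta_1\in\{0,1\}$. The choice $\phi\equiv\al$ shows that $\phi^*$ is itself unbiased.
\end{proof}

\section{Discussion and future directions}\label{s:Discussion}

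The original route to Theorem \ref{thm:UMP} in \citet{Awan2019} evaluates the shifted Tulap distribution function at the integers through an auxiliary function of the shift (Lemma 7.2). It then proves a three-way equivalence between that function and two recurrences for $\de=0$ (Lemma 2.8), and a second three-way equivalence, involving a five-branch recurrence, for $\de\geq0$ (Lemma 2.11). The comparison with a competing test is carried out for $\de=0$ and must be adapted for $\de>0$. Here those three lemmas give way to one integral and a clipping argument, and the comparison is one subtraction. We never have to determine which constraint is the stronger at a given value of a test, since the competitor obeys both and $G$ makes one of them tight.

The route through \citet{Awan2023} proves more, since it covers $f$-DP, but it uses tradeoff functions and quantile transforms and still relies on the Tulap recurrence. Our subtraction depends on the linearity of \eqref{eq:DP}, and we make no claim to simplify their general theory.

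Lemmas \ref{lem:Tight} and \ref{lem:Cross} do not involve the distribution of the data, but they do use the fact that the values of $X$ lie along a path. It would be interesting to know whether unclipped comparison functions also give useful power bounds for multinomial data, where the counts form a higher-dimensional lattice.

\section{Detailed proofs and technical lemmas}\label{s:Appendix}

\begin{lem}\label{lem:Calibrate}
Let $\al,\ta_0\in(0,1)$. There exist $k\in[0,n]$ and $m\in\RR$ such that the test $\phi_{k,m}(x)=F(|x-k|-m)$ satisfies \eqref{eq:Moments}.
\end{lem}

\begin{proof}
Both $\EE_{\ta_0}\phi_{k,m}$ and
\[
h(k,m)=\EE_{\ta_0}\big[(X-n\ta_0)\phi_{k,m}(X)\big]=\mathrm{Cov}_{\ta_0}\big(X,\phi_{k,m}(X)\big)
\]
are continuous in $(k,m)$. Let $S=\{(k,m)\in[0,n]\times\RR\mid\EE_{\ta_0}\phi_{k,m}=\al\}$. On $S$ we have $F(-m)\leq\al\leq F(n-m)$, which bounds $m$ on both sides, so $S$ is compact. By the intermediate value theorem, every $k\in[0,n]$ is the first coordinate of some point of $S$.

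Let $K_+$ and $K_-$ be the projections of $S\cap\{h\geq0\}$ and $S\cap\{h\leq0\}$ onto the first coordinate. These sets are compact and cover $[0,n]$. Since $\phi_{0,m}$ is nondecreasing and $\phi_{n,m}$ is nonincreasing on $\{0,\ldots,n\}$, we have $0\in K_+$ and $n\in K_-$. As $[0,n]$ is connected, the two sets share a point $k$. So there are $(k,m),(k,m')\in S$ with $h(k,m)\geq0\geq h(k,m')$.

One of $\phi_{k,m}$ and $\phi_{k,m'}$ dominates the other pointwise, and they have the same mean under $\mathrm{Binom}(n,\ta_0)$, which gives positive mass to every point of $\{0,\ldots,n\}$. They are therefore the same test, and $h(k,m)=h(k,m')=0$.
\end{proof}

\end{document}
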